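# The asymptotic effect of tuning parameters without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimator whose tuning parameter minimises an estimated risk is known to be asymptotically normal when the estimating function and the loss are twice differentiable. We derive its limit distribution when both functions may have kinks, cusps or jumps, and when the fit includes an $L_1$ penalty. With kinks the normal limit survives, under second moment conditions only. With cusps or jumps the rate is $n^{1/(4-2\gamma)}$ for a roughness index $\gamma\in[1/2,1)$, and the limit is the minimiser of a Gaussian process with quadratic drift. This can happen even if the loss is quadratic and every untuned estimator is $\sqrt n$-normal. For the Lasso we allow the optimal penalty to lie on knots of the solution path, and show that each knot turns one tuning parameter into an ordinary parameter. In all these cases, leave-one-out cross-validation and the training error give asymptotically equivalent estimators.

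## 1 Introduction

Consider a sample $Z_1,\dots,Z_n$ and a family of estimators $\hat\theta(\lambda)$, each defined by an estimating equation involving a tuning parameter $\lambda$. Ridge regression, the Lasso and penalised quantile regression are of this form. The analyst picks a loss, lets $\hat\lambda$ minimise its training or cross-validated average, and reports $\hat\theta(\hat\lambda)$. Dæhlen, Hjort and Hobæk Haff (2026, Theorems 1 and 5) showed that this estimator is asymptotically normal at rate $\sqrt n$, with the same limit for both criteria. Their argument differentiates the estimating function and the loss twice. They single this out as the chief limitation of their theory, since it rules out the absolute error, the error rate and the Lasso.

A small example shows that the conclusion itself depends on smoothness. Shrink two sample medians towards zero with a common ridge penalty, and choose the penalty by cross-validated squared error. For fixed $\lambda$ the estimator is $\sqrt n$-normal, and the limiting risk is smooth with a well-separated minimum. Yet in Section 5.1 we find that the tuned estimator converges at rate $n^{1/3}$, to Chernoff's distribution. Any interval of length $O_p(n^{-1/2})$ around it has coverage tending to zero.

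This article gives one limit theorem that contains both behaviours. Section 2 treats the training error, with any fixed number of tuning parameters and possibly a boundary optimum. It also gives confidence intervals that do not require the rate to be known. Section 3 extends the theorem to cross-validation, and Section 4 to $L_1$ penalties. Examples follow in Section 5 and concluding remarks in Section 6. Four technical lemmas are proved in the supplementary material at the end.

### 1.1 Related work

The closest work is Dæhlen et al. (2026). They stack $\hat\theta(\hat\lambda)$, $\hat\lambda$ and the derivative $\hat\theta'(\hat\lambda)$ into one Z-estimator. That derivative need not exist here, so we treat tuning as constrained minimisation and work with a Lagrangian. This device is classical in stochastic programming. Our training error result for kinks is close in spirit to the $\sqrt n$ theory of Shapiro (1989), and the boundary is handled as in Geyer (1994).

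Cube root limits go back to Chernoff (1964) and Kim and Pollard (1990), whose localisation method we use. Seo and Otsu (2018) and Delsol and Van Keilegom (2020) allow estimated nuisance parameters in a non-smooth criterion. Our oscillation conditions are of the kind used by Huber (1967) and Andrews (1994). Two features are particular to tuning: the roughness can come entirely from the path $\lambda\mapsto\hat\theta(\lambda)$, and the leave-one-out criterion involves $n$ different paths.

Expansions of leave-one-out cross-validation for smooth losses are found in Stone (1977), Commenges et al. (2012) and Wilson, Kasy and Mackey (2020). Xu, Zheng and Yang (2026) derive limits for cross-validated risk differences between given procedures, including Lasso fits. Huang (2026) uses cube root theory to study risk estimates for classifiers. Our object is instead the distribution of the estimator that cross-validation selects.

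For the Lasso, Feng and Simon (2019) and Bertrand et al. (2021) exploit smoothness of the path between knots. Our conditions at the knots are versions of the constraint qualification and strict complementarity conditions of Scheel and Scholtes (2000). Adusumilli, Kasy and Wilson (2026) relate cross-validation to Stein's unbiased risk estimate for penalties that vanish with $n$, a regime complementary to Section 4.

### 1.2 Notation and definitions

Let $Z,Z_1,Z_2,\dots$ be i.i.d. Write $P_n$ for the sample average and $\mathbb G_n=\sqrt n(P_n-\mathrm E)$. The parameter $x=(\theta,\lambda)$ ranges over a product $\Theta\times\Lambda$ of compact subsets of $\mathbb R^p$ and $\mathbb R^q$. Tuples of vectors are read as columns. The estimating function is $\varphi(z,x)\in\mathbb R^p$ and the loss is $\psi(z,x)\in\mathbb R$. We put
$$f=(\varphi,\psi),\qquad \Phi=\mathrm E\varphi,\quad \Phi_n=P_n\varphi,\qquad R=\mathrm E\psi,\quad R_n=P_n\psi .$$
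All suprema and estimators are assumed measurable, and $c,C$ are positive constants that may change between lines.

An index $\gamma\in[1/2,1]$ will measure the roughness of $f$. It determines the rate
$$a_n=n^{1/(4-2\gamma)}.$$
A discontinuous equation may have no exact root. We therefore only require that the full and leave-one-out fits lie in $\Theta$ with probability tending to one, and that, uniformly in $\lambda$ and $i$,
$$\Phi_n\{\hat\theta(\lambda),\lambda\}=o_p(a_n^{-2}),\qquad \frac1{n-1}\sum_{j\ne i}\varphi\{Z_j,\hat\theta_{(-i)}(\lambda),\lambda\}=o_p(a_n^{-2}).\tag{1}$$
The two criteria are
$$\mathrm{TE}(\lambda)=R_n\{\hat\theta(\lambda),\lambda\},\qquad \mathrm{CV}(\lambda)=\frac1n\sum_{i=1}^n\psi\{Z_i,\hat\theta_{(-i)}(\lambda),\lambda\}.$$
We say that $\hat\lambda$ is *tuned by* a criterion if it minimises that criterion over $\Lambda$ up to $o_p(a_n^{-2})$.

Our first two conditions concern identification and the smoothness of expectations.

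**(C1)** We have $\mathrm E\sup_{x\in\Theta\times\Lambda}\|f(Z,x)\|<\infty$, and for each fixed $x$ the function $f(Z,\cdot)$ is almost surely continuous at $x$. For each $\lambda$, $\Phi(\cdot,\lambda)$ has a single zero $\theta(\lambda)$ in $\Theta$. The risk $r(\lambda)=R\{\theta(\lambda),\lambda\}$ has a single minimiser $\lambda_0$, and $\theta_0=\theta(\lambda_0)$ is interior to $\Theta$. Near $\lambda_0$, the set $\Lambda$ coincides with $\lambda_0+T$ for a closed convex cone $T$.

**(C2)** The function $f$ is defined in a neighbourhood of $x_0=(\theta_0,\lambda_0)$, where $\Phi$ and $R$ are twice continuously differentiable. The matrix $J=-\partial_\theta\Phi(x_0)$ is non-singular. Extend $\theta(\cdot)$ and $r$ around $\lambda_0$ by the implicit function theorem, and put
$$D=\theta'(\lambda_0)=J^{-1}\partial_\lambda\Phi(x_0),\qquad g=\nabla r(\lambda_0),\qquad H=\nabla^2r(\lambda_0).$$
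We require $g^Tt\ge0$ on $T$, and that $H$ be positive definite on the span of $T_0=\{t\in T:g^Tt=0\}$.

The sign condition on $g$ is automatic under (C1). At an interior optimum, $T_0=T=\mathbb R^q$.

## 2 Tuning by training error

Minimising TE amounts to minimising $R_n(x)$ subject to $\Phi_n(x)\approx0$. This suggests the Lagrangian
$$L(z,x)=\psi(z,x)+\mu^T\varphi(z,x),\qquad \mu=(J^T)^{-1}\nabla_\theta R(x_0).$$
By (1), TE equals $P_nL$ along the fitted path, up to $o_p(a_n^{-2})$. The gain is that $\mathrm EL$ has zero $\theta$-gradient at $x_0$, so errors in the path matter only to second order. Let $Q$ be the Hessian of $\mathrm EL$ at $x_0$, and define the matrix $\bar D$ by $\bar Dt=(Dt,t)$. Differentiating $r(\lambda)=\mathrm EL\{Z,\theta(\lambda),\lambda\}$ gives
$$\nabla \mathrm EL(Z,x_0)=(0,g),\qquad H=\bar D^TQ\bar D.\tag{2}$$

The limit will be decided by the increments of $L$ in the directions $\bar Dt$. By (C3) we mean that one of the next two conditions holds.

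**(C3a) Kinks.** Here $\gamma=1$. The vector $\varphi(Z,x_0)$ is square integrable, and there is a square integrable matrix $\dot f(Z)$ such that $\mathrm E\rho(Z,\delta)^2\to0$ as $\delta\to0$. Here
$$\rho(z,\delta)=\sup\frac{\|f(z,x')-f(z,x)-\dot f(z)(x'-x)\|}{\|x'-x\|},$$
the supremum being over distinct $x,x'$ within distance $\delta$ of $x_0$.

**(C3b) Cusps or jumps.** Here $\gamma<1$. Let $\omega(z,x,\delta)=\sup_{\|x'-x\|\le\delta}\|f(z,x')-f(z,x)\|$. For some $\delta_0>0$,
$$\mathrm E\,\omega(Z,x,\delta)\le C\delta,\qquad \mathrm E\,\omega(Z,x,\delta)^2\le C\delta^{2\gamma}\qquad(\|x-x_0\|\le\delta_0,\ \delta\le\delta_0).$$
Moreover, $m(Z)=\sup_{\|x-x_0\|\le2\delta_0}\|f(Z,x)\|$ has a finite moment of some order $\nu>(2-\gamma)/(1-\gamma)$.

In the second case we also need the index to be exact.

**(C4)** If $\gamma<1$, there is a function $v$, positive away from zero, such that for all $s,t\in T_0$,
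$$\delta^{-2\gamma}\,\mathrm E\{L(Z,x_0+\delta\bar Ds)-L(Z,x_0+\delta\bar Dt)\}^2\to v(s-t)\quad\text{as }\delta\downarrow0.$$

Let $U_n=\sqrt nJ^{-1}\Phi_n(x_0)$, and let $U$ be its normal limit. We define a process $G_n$ and its limit $G$ in each case.

Under (C3a), put $\dot L=\dot f^T(\mu,1)$ and
$$\zeta(z)=\bar D^T\big[\dot L(z)-\mathrm E\dot L(Z)+Q\,(J^{-1}\varphi(z,x_0),0)\big].$$
Let $G_n(t)=t^T\sqrt nP_n\zeta$ and $G(t)=t^TS$, where $(U,S)$ is the joint normal limit of $(U_n,\sqrt nP_n\zeta)$.

Under (C3b), let $G_n(t)=a_n^2(P_n-\mathrm E)\{L(\cdot,x_0+\bar Dt/a_n)-L(\cdot,x_0)\}$. Let $G$ be the continuous centred Gaussian process on $T_0$, independent of $U$, with $G(0)=0$ and $\operatorname{Var}\{G(s)-G(t)\}=v(s-t)$.

In both cases put
$$M_n(t)=\tfrac12t^THt+G_n(t),\qquad \tau=\operatorname*{argmin}_{t\in T_0}\{\tfrac12t^THt+G(t)\}.\tag{3}$$

**Theorem 1.** *Assume (C1)–(C4), and let $\hat\lambda$ be tuned by TE. Then $\tau$ almost surely exists and is unique, and*
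$$\hat\theta(\hat\lambda)-\theta_0=D(\hat\lambda-\lambda_0)+n^{-1/2}U_n+O_p(a_n^{-2}),\tag{4}$$
$$\big(U_n,\ a_n(\hat\lambda-\lambda_0)\big)\overset d\to(U,\tau).\tag{5}$$

*Remark.* Suppose $f(Z,\cdot)$ is Lipschitz near $x_0$ with a square integrable constant, and is almost surely continuously differentiable in a neighbourhood of $x_0$ that may depend on $Z$. Then $\mathrm E\rho(Z,\delta)^2\to0$ by dominated convergence. This includes the functions allowed by Dæhlen et al. (2026). It also includes absolute, check and hinge losses and Huber's estimating function, when the kink has probability zero at $x_0$.

*Proof.* Lemma S1 gives $\hat\lambda\to\lambda_0$ in probability. Put $\hat t=a_n(\hat\lambda-\lambda_0)$. Apart from consistency, the only property of $\hat\lambda$ that we use is
$$a_n^2\{\mathrm{TE}(\hat\lambda)-\mathrm{TE}(\lambda_0+t/a_n)\}\le o_p(1+\|\hat t\|^2)\quad\text{for each fixed }t\in T_0.\tag{6}$$
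By (1) and Lemma S1, Lemma S3 applies to $(\hat\theta(\lambda_n),\lambda_n)$ for any random $\lambda_n\in\Lambda$ that tends to $\lambda_0$ in probability. Take $t=0$ in (6), and use (13) at $\hat\lambda$ and (14) at $\lambda_0$. This gives
$$\tfrac12a_ng^T\hat t+c\|\hat t\|^2\le O_p(1)+o_p(\|\hat t\|^2).$$
Both terms on the left are non-negative with probability tending to one. Hence $\hat t=O_p(1)$ and $g^T\hat t=O_p(1/a_n)$, and (12) yields (4).

Now insert (14) for both terms in (6), and drop the non-negative term $a_ng^T\hat t$. We obtain $M_n(\hat t)\le M_n(t)+o_p(1)$ for each $t\in T_0$. Lemma S4 gives the remaining claims. ∎

The limit takes a simple form in the three most common situations.

**Corollary 1.** *Assume the conditions of Theorem 1.*

*(a) If $\gamma=1$ and $T=\mathbb R^q$, then*
$$\hat\theta(\hat\lambda)-\theta_0=P_n\{J^{-1}\varphi(\cdot,x_0)-DH^{-1}\zeta\}+o_p(n^{-1/2}).$$

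*(b) If $\gamma<1$, then $a_n\{\hat\theta(\hat\lambda)-\theta_0\}\overset d\to D\tau$. If also $T=\mathbb R$, then*
$$\tau\overset d=\{2\sqrt{v(1)}/H\}^{1/(2-\gamma)}\operatorname*{argmin}_{t\in\mathbb R}\{t^2+\mathbb B_\gamma(t)\},$$
*where $\mathbb B_\gamma$ is standard two-sided fractional Brownian motion with Hurst index $\gamma$. For $\gamma=1/2$ the argmin has Chernoff's distribution.*

*(c) If $T_0=\{0\}$, then $\sqrt n\{\hat\theta(\hat\lambda)-\theta_0\}\overset d\to U$, whatever the value of $\gamma$.*

*Proof.* In (a), $M_n$ is minimised by $-H^{-1}\sqrt nP_n\zeta$. By Lemma S4 this differs from $\hat t$ by $o_p(1)$.

In (b), $a_n/\sqrt n\to0$. When $T=\mathbb R$, (C4) implies $v(t)=v(1)|t|^{2\gamma}$, and self-similarity gives the formula.

In (c), compactness of the unit sphere gives $g^Tt\ge c\|t\|$ on $T$. Since $g^T\hat t=O_p(1/a_n)$, we get $\hat\lambda-\lambda_0=O_p(a_n^{-2})=o_p(n^{-1/2})$. ∎

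For smooth $f$, writing out $\zeta$ in (a) gives the influence function in Corollary 1 of Dæhlen et al. (2026). Their boundary results concern $q=1$, whereas Theorem 1 allows any $q$ and any closed convex cone.

### 2.1 Confidence intervals

The matrix $H$ may involve densities and their derivatives, which are awkward to estimate. The symmetry of the limit lets us use the hull construction of Kuchibhotla, Balakrishnan and Wasserman (2024) instead.

**Corollary 2.** *Assume the conditions of Theorem 1, with $T_0$ a linear space. Let $h\in\mathbb R^p$ be such that the limit of $a_nh^T\{\hat\theta(\hat\lambda)-\theta_0\}$ has no atom at zero. Split the sample into a fixed number $B$ of equal batches, and tune and fit within each. The interval between the smallest and largest estimate of $h^T\theta_0$ has coverage tending to $1-2^{1-B}$.*

*Proof.* The pairs $(U,t\mapsto G(t))$ and $(-U,t\mapsto G(-t))$ have the same law, so $(U,\tau)$ is symmetric. Each batch estimate thus falls on a given side of $h^T\theta_0$ with probability tending to $1/2$. The batches are independent. ∎

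Non-degenerate normal and Chernoff limits have no atoms. When $\gamma<1$, the absence of an atom also shows that intervals of length $O_p(n^{-1/2})$ around $h^T\hat\theta(\hat\lambda)$ have limiting coverage zero.

## 3 Cross-validation

To transfer Theorem 1 to CV, we show that $\mathrm{CV}-\mathrm{TE}$ is nearly constant around $\lambda_0$. Take a random $\lambda_n\in\Lambda$ tending to $\lambda_0$ in probability, and put
$$x_n=(\hat\theta(\lambda_n),\lambda_n),\qquad x_{n,i}=(\hat\theta_{(-i)}(\lambda_n),\lambda_n),\qquad \Delta_i=\hat\theta_{(-i)}(\lambda_n)-\hat\theta(\lambda_n),$$
$$e_i=\Phi_n(x_{n,i})-\Phi_n(x_n)+J\Delta_i-n^{-1}\varphi(Z_i,x_{n,i}).$$
By (1), $J\Delta_i=e_i+o_p(a_n^{-2})$. Hence, uniformly in $i$,
$$\|\Delta_i\|\le C\|e_i\|+o_p(a_n^{-2}).\tag{7}$$
The next lemma uses the estimating equations only through (7), so that it can be reused in Section 4. We write $\|y_i\|_n=(n^{-1}\sum_i\|y_i\|^2)^{1/2}$, and let $\dot\varphi_\theta,\dot\psi_\theta$ be the blocks of $\dot f$ belonging to $\theta$.

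**Lemma 1.** *Assume (C3) and (7), and let $\Phi$ be continuously differentiable near $x_0$. Suppose $x_n$ and $x_{n,i}$ tend to $x_0$ in probability, uniformly in $i$.*

*(a) Under (C3a), $\|ne_i+\varphi(Z_i,x_0)\|_n=o_p(1)$, and*
$$\mathrm{CV}(\lambda_n)-\mathrm{TE}(\lambda_n)=\frac1n\sum_{i=1}^n\dot\psi_\theta(Z_i)\Delta_i+o_p(1/n)=O_p(1/n).\tag{8}$$

*(b) Under (C3b), $\mathrm{CV}(\lambda_n)-\mathrm{TE}(\lambda_n)=o_p(\|x_n-x_0\|^2+a_n^{-2})$.*

*Proof.* Choose constants $\delta_n\to0$ such that all $n+1$ points are within $\delta_n$ of $x_0$ with probability tending to one.

(a) Condition (C3a) implies $\mathrm E\dot\varphi_\theta=-J$. Therefore
$$\|\Phi_n(x_{n,i})-\Phi_n(x_n)+J\Delta_i\|\le\{\|P_n\dot\varphi_\theta+J\|+P_n\rho(\cdot,\delta_n)\}\|\Delta_i\|=o_p(1)\|\Delta_i\|.$$
Also, $\|\varphi(Z_i,x_{n,i})-\varphi(Z_i,x_0)\|\le\delta_n\{\|\dot f(Z_i)\|+\rho(Z_i,\delta_n)\}$. Together these bounds give
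$$\|ne_i+\varphi(Z_i,x_0)\|_n=o_p(1+\|n\Delta_i\|_n).$$
By (7), $\|n\Delta_i\|_n\le O_p(1)+o_p(\|n\Delta_i\|_n)$, so $\|n\Delta_i\|_n=O_p(1)$. This proves the first claim. By the Cauchy–Schwarz inequality, the remainder in (8) is at most $\|\rho(Z_i,\delta_n)\|_n\|\Delta_i\|_n=o_p(1/n)$, and the leading term is $O_p(1/n)$.

(b) The moment condition gives $\max_im(Z_i)/n=O_p(n^{1/\nu-1})=o_p(a_n^{-2})$. Lemma S2(c) then shows that, uniformly in $i$,
$$e_i=o_p(\|\Delta_i\|+\|x_n-x_0\|^2+a_n^{-2}).$$
By (7), $d=\max_i\|\Delta_i\|$ is $o_p(\|x_n-x_0\|^2+a_n^{-2})$. Since $|\mathrm{CV}(\lambda_n)-\mathrm{TE}(\lambda_n)|\le P_n\omega(\cdot,x_n,d)$, Lemma S2(d) finishes the proof. ∎

With a discontinuous loss, deleting an observation can change its own loss by an amount of order one. Part (b) shows that too few observations are affected for this to move the minimiser.

**Theorem 2.** *Assume (C1)–(C4), and let $\hat\lambda_{\rm TE}$ and $\hat\lambda_{\rm CV}$ be tuned by TE and CV. Then Theorem 1 and its corollaries hold for $\hat\lambda_{\rm CV}$, and*
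$$\hat\lambda_{\rm CV}-\hat\lambda_{\rm TE}=o_p(1/a_n),\qquad \hat\theta(\hat\lambda_{\rm CV})-\hat\theta(\hat\lambda_{\rm TE})=o_p(1/a_n).$$

*Proof.* Lemma S1 gives consistency and the convergence required in Lemma 1. Under (C3a), the relation $J\Delta_i=e_i+o_p(1/n)$ gives $\|n\Delta_i+J^{-1}\varphi(Z_i,x_0)\|_n=o_p(1)$. By (8),
$$n\{\mathrm{CV}(\lambda_n)-\mathrm{TE}(\lambda_n)\}=c_0+o_p(1),\qquad c_0=-\mathrm E\{\dot\psi_\theta(Z)J^{-1}\varphi(Z,x_0)\}.$$
Under (C3b), put $c_0=0$. With $t_n=a_n(\lambda_n-\lambda_0)$, Lemma S3 gives $a_n\|x_n-x_0\|=O_p(1+\|t_n\|)$. Thus in both cases
$$a_n^2\{\mathrm{CV}(\lambda_n)-\mathrm{TE}(\lambda_n)\}=c_0+o_p(1+\|t_n\|^2).$$
Applying this at $\hat\lambda_{\rm CV}$ and at $\lambda_0+t/a_n$ shows that $\hat\lambda_{\rm CV}$ satisfies (6). The proof of Theorem 1 therefore applies. The equivalence follows from the last claim of Lemma S4 and from (4). ∎

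Even for smooth functions, this relaxes the regularity conditions of Theorem 5 in Dæhlen et al. (2026), from two derivatives and fourth moments to one derivative and second moments.

### 3.1 A fixed number of folds

Cross-validation with a fixed number of folds is itself a training error, for a larger parameter.

**Corollary 3.** *Theorem 2 also holds for $V$-fold cross-validation with $V\ge2$ fixed and equal folds, provided the $V$ fits solve their equations with the accuracy in (1).*

*Proof.* Form $n/V$ independent blocks $(z_1,\dots,z_V)$, each with one observation from every fold. Introduce parameters $\theta^1,\dots,\theta^V$, where $\theta^l$ has estimating function $(V-1)^{-1}\sum_{j\ne l}\varphi(z_j,\theta^l,\lambda)$. The $V$-fold criterion is the training error of the loss $V^{-1}\sum_l\psi(z_l,\theta^l,\lambda)$.

This block problem has the same risk $r$, and its multiplier is $(\mu/V,\dots,\mu/V)$. Its Lagrangian has mean $V^{-1}\sum_l\mathrm EL(Z,\theta^l,\lambda)$, and equals $V^{-1}\sum_lL(z_l,\theta,\lambda)$ when all $\theta^l=\theta$. Hence it satisfies (C1)–(C4), with $v/V$ in place of $v$ and $V^{-1}\sum_l\zeta(z_l)$ in place of $\zeta$.

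With the constant $\alpha=a_{n/V}/a_n$, its process (3) is therefore $t\mapsto\alpha^2M_n(t/\alpha)$. The proof of Theorem 1 for the block problem now shows that $a_n(\hat\lambda-\lambda_0)$ meets the hypotheses of Lemma S4 for the original problem. That lemma and (12) give the result. ∎

## 4 When the path has knots

We now add the penalty $\sum_jw_j(\lambda)|\theta_j|$. The weights are non-negative and continuous on $\Lambda$, and twice continuously differentiable near $\lambda_0$. The Lasso has $w_j(\lambda)=\lambda$. Let $\mathcal S(x)$ be the subdifferential of the penalty in $\theta$. Its $j$th factor is $\{w_j(\lambda)\operatorname{sign}\theta_j\}$ if $\theta_j\neq0$, and $[-w_j(\lambda),w_j(\lambda)]$ otherwise.

In this section, (1) means that each average is within $o_p(a_n^{-2})$ of $\mathcal S$ evaluated at the same point. In (C1), $\theta(\lambda)$ is the single solution of $\Phi(\theta,\lambda)\in\mathcal S(\theta,\lambda)$.

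Let $\mathcal A$ contain the coordinates with $\theta_{0j}\ne0$ or $w_j\equiv0$. For all others we assume $w_j(\lambda_0)>0$. These split into the inactive set $\mathcal I$, where $|\Phi_j(x_0)|<w_j(\lambda_0)$, and the set $\mathcal K$ of knots, where equality holds. Put $k=|\mathcal K|$. Knots cannot be dismissed as exceptional, because the risk typically has a corner there and may be minimised in it (Section 5.3).

By changing the signs of $\theta_j$ and $\varphi_j$ together, we arrange that $\theta_{0j}\ge0$ and $\Phi_j(x_0)=w_j(\lambda_0)$ on $\mathcal A\cup\mathcal K$. Let $\lambda_n\to\lambda_0$ in probability. By Lemma S1, with probability tending to one all $n+1$ fits at $\lambda_n$ have $\theta_{\mathcal I}=0$, $\theta_{\mathcal K}\ge0$, and $\theta_j>0$ whenever $\theta_{0j}>0$.

We therefore delete the coordinates in $\mathcal I$, write $\theta=(\theta_{\mathcal A},\theta_{\mathcal K})$, and replace $\varphi_j$ by $\varphi_j-w_j(\lambda)$. From now on $\varphi,\Phi_n$ and $J$ refer to this reduced function. The full fit then satisfies
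$$\Phi_n(\theta,\lambda_n)+(0,\sigma)=o_p(a_n^{-2}),\qquad \theta_{\mathcal K}\ge0,\quad\sigma\ge0,\quad\theta_{\mathcal K}^T\sigma=0,\tag{9}$$
for a slack vector $\sigma=o_p(1)$ in $\mathbb R^k$. The $i$th leave-one-out fit satisfies (9) with $\Phi_n-n^{-1}\varphi(Z_i,\cdot)$ in place of $\Phi_n$, and with a slack $\sigma_i$.

Staying on the knots imposes $k$ extra equations, and these should determine $k$ of the tuning parameters. Split $\lambda=(\lambda^1,\lambda^2)$ with $\lambda^1\in\mathbb R^k$. Define the *exchanged problem* as the unpenalised problem with loss $\psi$ and
$$\text{parameter }\vartheta=(\theta_{\mathcal A},\lambda^1),\quad\text{tuning parameter }\kappa=(\lambda^2,\theta_{\mathcal K},\sigma),\quad\text{estimating function }\varphi+(0,\sigma).$$
Its base point $(\vartheta_0,\kappa_0)$ corresponds to $x=x_0$ and $\sigma=0$. We mark its other quantities with a star.

**(C5)** We have $T=\mathbb R^k\times T_2$, and the exchanged problem satisfies (C2)–(C4) with the cone $T^*=T_2\times[0,\infty)^{2k}$. If $k>0$, then $J+J^T$ is positive definite and the last $2k$ entries of $g^*$ are strictly positive.

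The last requirement says that the risk has positive slope when we leave a knot on either side.

**Theorem 3.** *Assume (C1) and (C5), and let $\hat\lambda$ be tuned by TE or by CV. Let $(\hat\vartheta,\hat\kappa)$ be the rearrangement of $\hat\theta(\hat\lambda)$, $\hat\lambda$ and the slack $\hat\sigma$. Then $\hat\theta_{\mathcal I}(\hat\lambda)=0$ with probability tending to one, $\hat\theta_{\mathcal K}(\hat\lambda)=O_p(a_n^{-2})$, and*
$$\hat\vartheta-\vartheta_0=D^*(\hat\kappa-\kappa_0)+n^{-1/2}U_n^*+O_p(a_n^{-2}),\qquad\big(U_n^*,a_n(\hat\kappa-\kappa_0)\big)\overset d\to(U^*,\tau^*).$$
*The estimators from TE and CV differ by $o_p(1/a_n)$. If $k=q$, then $\sqrt n(\hat\vartheta-\vartheta_0)=U_n^*+o_p(1)$, whatever the value of $\gamma$.*

*Proof.* For $h\in\mathbb R^{|\mathcal A|+k}$ and $s\in\mathbb R^k$,
$$\|h\|+\|s\|\le C\|Jh-(0,s)\|\quad\text{whenever }h_{\mathcal K}^Ts\le0.\tag{10}$$
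For $k=0$ this is non-singularity of $J$. For $k>0$, the inequality $h^T\{Jh-(0,s)\}\ge c\|h\|^2$ bounds $h$, and the triangle inequality then bounds $s$. The difference of any two pairs $(\theta,\sigma)$ obeying the last three relations in (9) meets the sign condition in (10).

Subtracting (9) from its leave-one-out version gives
$$J\Delta_i-(0,\sigma_i-\sigma)=e_i+o_p(a_n^{-2}).\tag{11}$$
So (7) holds, and Lemma 1 is available. By (9), Lemma S3 for the exchanged problem applies to the full fit at any $\lambda_n\in\Lambda$ tending to $\lambda_0$ in probability.

*Step 1: constructing competitors.* Let $\kappa_n\in\kappa_0+T^*$ be random, with $\kappa_n-\kappa_0=O_p(1/a_n)$ and with its last two blocks orthogonal. We show that there is a $\lambda_n\to\lambda_0$ whose fit has $\kappa$-coordinate $\kappa_n+o_p(a_n^{-2})$.

Put $\vartheta'=\vartheta_0+D^*(\kappa_n-\kappa_0)+n^{-1/2}U_n^*$. By (12), $\Phi_n^*(\vartheta',\kappa_n)=O_p(a_n^{-2})$. Take one Newton step,
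$$\vartheta''=\vartheta'+(J^*)^{-1}\Phi_n^*(\vartheta',\kappa_n).$$
By Lemma S2(c), $\Phi_n^*(\vartheta'',\kappa_n)=o_p(a_n^{-2})$. Rearrange $(\vartheta'',\kappa_n)$ as $(\theta'',\lambda_n,\sigma'')$. This triple satisfies (9), and $\lambda_n\in\Lambda$ with probability tending to one.

Let $(h,s)$ be the actual fit and slack at $\lambda_n$, minus $(\theta'',\sigma'')$. Subtracting the two versions of (9) and using Lemma S2(c) gives $Jh-(0,s)=o_p(\|h\|+a_n^{-2})$. By (10), $(h,s)=o_p(a_n^{-2})$, as required.

*Step 2: rates.* Put $\hat t=a_n(\hat\kappa-\kappa_0)$, and compare $\hat\lambda$ with the competitor for $\kappa_n=\kappa_0$. By Lemmas 1 and S3, $a_n^2|\mathrm{CV}-\mathrm{TE}|$ is $O_p(1)+o_p(\|\hat t\|^2)$ at $\hat\lambda$, and $O_p(1)$ at the competitor. For either criterion, (13) and (14) thus give
$$\tfrac12a_ng^{*T}\hat t+c\|\hat t\|^2\le O_p(1)+o_p(\|\hat t\|^2).$$
Hence $\hat t=O_p(1)$ and $g^{*T}\hat t=O_p(1/a_n)$. Each block of $\hat t$ contributes non-negatively to $g^{*T}\hat t$. By (C5), $(\hat\theta_{\mathcal K}(\hat\lambda),\hat\sigma)=O_p(a_n^{-2})$.

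*Step 3: comparison at equal distance from the knots.* Fix $t\in T_0^*$, which must have the form $(t_2,0,0)$. Let $\lambda_n$ be the competitor for
$$\kappa_n=(\lambda_0^2+t_2/a_n,\ \hat\theta_{\mathcal K}(\hat\lambda),\ \hat\sigma).$$
Its fit has local coordinate $t_n=a_n(\kappa_n-\kappa_0)+o_p(1/a_n)$. So $t_n=t+o_p(1)$ and $a_ng^{*T}t_n\le a_ng^{*T}\hat t+o_p(1)$. By (14) and the equicontinuity in Lemma S2(b),
$$a_n^2\{\mathrm{TE}(\hat\lambda)-\mathrm{TE}(\lambda_n)\}\ge M_n^*(\hat t)-M_n^*(t)+o_p(1).$$
We claim that the left side is at most $o_p(1)$. For TE this holds by definition, and for CV under (C3b) it follows from Lemma 1(b).

For CV under (C3a), let unprimed quantities refer to $\hat\lambda$ and primed ones to $\lambda_n$. By construction, $\theta_{\mathcal K}-\theta_{\mathcal K}'$ and $\sigma-\sigma'$ are $o_p(1/n)$. Put
$$h_i=\Delta_i-\Delta_i'+(0,\theta_{\mathcal K}-\theta_{\mathcal K}').$$
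On $\mathcal K$ this is the difference of the two leave-one-out fits, so (10) applies to $(h_i,\sigma_i-\sigma_i')$. By (11),
$$Jh_i-(0,\sigma_i-\sigma_i')=e_i-e_i'+o_p(1/n).$$
Lemma 1(a) gives $\|e_i-e_i'\|_n=o_p(1/n)$, and hence $\|\Delta_i-\Delta_i'\|_n=o_p(1/n)$. By (8) and the Cauchy–Schwarz inequality, the values of $\mathrm{CV}-\mathrm{TE}$ at $\hat\lambda$ and $\lambda_n$ differ by $o_p(1/n)$. This proves the claim.

Thus $M_n^*(\hat t)\le M_n^*(t)+o_p(1)$ for each $t\in T_0^*$. Lemma S4 and (12) give the limit, the expansion and the equivalence. If $k=q$, Step 2 shows that $\hat\kappa-\kappa_0=O_p(a_n^{-2})=o_p(n^{-1/2})$, which gives the last statement. ∎

## 5 Examples

We illustrate a rough estimating function, a rough loss and a knot in turn. All conclusions hold for both TE and CV.

### 5.1 Robust fits tuned by squared error

We begin with the example from the introduction. Let $Z=(Y_1,Y_2)$ have independent components. The density of $Y_1$ is $1/36$ on $[-9,0)$ and $1/4$ on $[0,3]$, and $Y_2$ is uniform on $[-1,3]$. Both medians are $1$, while the means are $0$ and $1$. For $\lambda\in[0,1]$, let $\hat\theta_j(\lambda)$ minimise $P_n|Y_j-\theta_j|+\lambda\theta_j^2/2$. Take $\Theta=[-9,3]^2$ and $\psi=\|Z-\theta\|^2/2$.

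Here $\varphi_j=\operatorname{sign}(Y_j-\theta_j)-\lambda\theta_j$. The errors in (1) are $O(1/n)$, and (C3b) holds with $\gamma=1/2$. We have $\theta_j(\lambda)=1/(1+2\lambda)$, so (C1) and (C2) hold with
$$\lambda_0=\tfrac12,\quad\theta_0=(\tfrac12,\tfrac12),\quad J=I,\quad D=-\theta_0,\quad\mu=(\tfrac12,-\tfrac12),\quad H=\tfrac12 .$$
Each sign function jumps by $2$ at a point of density $1/4$. Hence $v(t)=\sum_j\mu_j^2|D_jt|=|t|/4$. With $\mathbb C$ a Chernoff variable,
$$n^{1/3}\{\hat\theta(\hat\lambda)-\theta_0\}\overset d\to2^{-1/3}(\mathbb C,\mathbb C).$$

No other estimator can improve this rate locally uniformly. To see this, add $n^{-1/3}\eta\{n^{1/3}(y-1/2)\}$ to the density of $Y_1$. Here $\eta$ is smooth, even and compactly supported, with $\eta(0)=1$ and $\int\eta=0$. The mean of $Y_1$ and the value $\theta_1(1/2)$ are unchanged, but now
$$r'(1/2)=\tfrac14\{1-(1+2n^{-1/3})^{-1}\}.$$
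The perturbed densities are uniformly Lipschitz on $(0,3)$, so $r''$ stays bounded. The minimiser of $r$, and with it the second coordinate of the target, thus moves by at least $cn^{-1/3}$. The chi-squared divergence per observation is $O(1/n)$, so the perturbed samples are contiguous to the original ones. An estimator with error $o_p(n^{-1/3})$ under the original law therefore misses the perturbed target by at least order $n^{-1/3}$.

Intermediate rates arise in regression. Let $(X,Y)$ be bounded, with a conditional density $\pi(y\mid X)$ that has two continuous and uniformly bounded derivatives in $y\in\mathbb R$. For $1\le\beta<3/2$ and $\lambda$ in a compact subinterval of $(0,\infty)$, minimise
$$P_n|Y-X^T\theta|^\beta/\beta+\lambda\|\theta\|^2/2,$$
and tune by squared error. Then $\varphi=X\chi(Y-X^T\theta)-\lambda\theta$, with $\chi(e)=\operatorname{sign}(e)|e|^{\beta-1}$. All fits lie in a fixed ball, and $\Phi$ inherits two derivatives from $\pi$. The roots in (1) are exact for $\beta>1$. For $\beta=1$ the error is $O(1/n)$, since almost surely at most $p$ residuals vanish.

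As $\chi$ is monotone, its oscillation is at most $\chi(e+C\delta)-\chi(e-C\delta)$. The integral of this over a bounded interval is $O(\delta)$, and the integral of its square over $\mathbb R$ is a finite multiple of $\delta^{2\beta-1}$. So (C3b) holds with $\gamma=\beta-1/2$. The substitution $e=\delta y$ and dominated convergence give
$$v(t)=|t|^{2\gamma}\int\{\chi(y+1)-\chi(y)\}^2dy\;\mathrm E\big\{(\mu^TX)^2|D^TX|^{2\gamma}\pi(X^T\theta_0\mid X)\big\}.$$
If $r$ has a unique minimiser, which is interior with $H>0$ and $v(1)>0$, the rate is $n^{1/(5-2\beta)}$. The exponent runs through all of $[1/3,1/2)$.

### 5.2 The error rate

Take ridge-penalised logistic regression with bounded covariates $X=(X_1,\tilde X)$, and let $\psi=|Y-I(X^T\theta>0)|$. Suppose that $\theta_1>0$ on $\Theta$. Suppose also that, given $(\tilde X,Y)$, the variable $X_1$ has a density $\pi$ with a continuous and uniformly bounded derivative on $\mathbb R$.

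The classifier compares $X_1$ with the smooth threshold $\xi(\theta)=-\tilde X^T\tilde\theta/\theta_1$. Hence $R$ is twice continuously differentiable, and the probability that $\psi$ varies over a ball of radius $\delta$ is $O(\delta)$. So (C3b) holds with $\gamma=1/2$. The smooth term $\mu^T\varphi$ does not contribute to (C4), and integrating between two thresholds gives
$$v(t)=\mathrm E\big[\pi\{\xi(\theta_0)\mid\tilde X,Y\}\,|\nabla\xi(\theta_0)^TDt|\big].$$
For a single penalty with a unique interior optimum, $H>0$ and $v(1)>0$, the tuned coefficients have a Chernoff limit at rate $n^{1/3}$ in the direction $D$.

### 5.3 The Lasso tuned by absolute error

Let $Y_1\sim\mathrm N(1,1)$, and let $Y_2+0.9$ be an independent standard exponential variable. Take $\varphi=Y-\theta$, $w_j(\lambda)=\lambda\in[0,2]$ and $\Theta=[-1,2]^2$. The fit soft-thresholds the two sample means. Let $\psi=|Y_1-\theta_1|+|Y_2-\theta_2|$, so that (C3a) holds.

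The population path $((1-\lambda)_+,(0.1-\lambda)_+)$ has a knot at $\lambda=0.1$. There the gradient of $R$ has components
$$b_1=2\Pr(Y_1\le0.9)-1\approx-0.080,\qquad b_2=2\Pr(Y_2\le0)-1\approx0.187 .$$
The risk is convex on $[0,0.1]$ and on $[0.1,1]$, and constant afterwards. Its slopes at the knot are $-(b_1+b_2)<0$ from the left and $-b_1>0$ from the right. Hence $\lambda_0=0.1$. The inequalities are strict, so the optimum stays on the knot under small changes in the means and distribution functions.

In the exchanged problem, the population equations give $\lambda=0.1-\theta_2+\sigma$ and $\theta_1=0.9+\theta_2-\sigma$. Thus $g^*=(b_1+b_2,-b_1)$ is positive, and Theorem 3 applies with $k=q=1$:
$$\hat\lambda=\bar Y_2+o_p(n^{-1/2}),\qquad\hat\theta_1(\hat\lambda)=\bar Y_1-\bar Y_2+o_p(n^{-1/2}).$$
The limiting variance of the first coefficient is $2$, twice the value obtained by treating $\lambda$ as fixed.

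## 6 Concluding remarks

We have found the limit distribution of tuned estimators when only expectations are required to be smooth. The results cover the absolute error, the error rate, $L_1$ penalties and discontinuous estimating functions. The equivalence of cross-validation and training error persists under our conditions, while normality and the $\sqrt n$ rate need not.

Some degenerate cases remain outside the theory. As in Dæhlen et al. (2026), the dimensions are fixed and the risk must have a unique minimiser. Condition (C4) excludes roughness that cancels in the Lagrangian, for instance a jump in $\varphi$ alone when $\mu=0$. Section 4 excludes knots with a zero one-sided slope, and penalised zero coefficients whose limiting penalty vanishes. We make no claim that the two criteria agree in those cases.

## Supplementary material

We first prove consistency, then bound the local empirical process, and finally expand the criterion and pass to its minimiser.

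**Lemma S1.** *Assume (1) and (C1), as in Section 1.2 or Section 4. Then $\theta(\cdot)$ and $r$ are continuous. The following hold uniformly in probability: the full and leave-one-out averages of $f$ converge to $\mathrm Ef$, the fits $\hat\theta(\lambda)$ and $\hat\theta_{(-i)}(\lambda)$ converge to $\theta(\lambda)$, and TE and CV converge to $r$. In particular, both criteria give a consistent $\hat\lambda$.*

*Proof.* In this proof, oscillations $\omega$ are taken within $\Theta\times\Lambda$. By dominated convergence, $\mathrm E\omega(Z,x,\delta)\to0$ as $\delta\to0$ for each $x$. So $\mathrm Ef$ is continuous. Given $\epsilon>0$, cover $\Theta\times\Lambda$ by finitely many balls, with centres $x_l$ and radii $\delta_l$, such that $\mathrm E\omega(Z,x_l,2\delta_l)<\epsilon$. Put $\delta=\min_l\delta_l$. By the law of large numbers, with probability tending to one,
$$\sup_x\|(P_n-\mathrm E)f(\cdot,x)\|\le3\epsilon,\qquad\sup_xP_n\omega(\cdot,x,\delta)\le2\epsilon .$$
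Integrability gives $\max_i\sup_x\|f(Z_i,x)\|/n=o_p(1)$, so the leave-one-out averages also converge uniformly.

Put $\mathcal S=\{0\}$ if there is no penalty. As $\mathcal S$ has a compact graph, $x\mapsto\operatorname{dist}\{\Phi(x),\mathcal S(x)\}$ is lower semicontinuous. Its zero set is the graph of $\theta(\cdot)$, which is thus compact, so $\theta(\cdot)$ is continuous. The distance is bounded away from zero on the compact set where $\|\theta-\theta(\lambda)\|\ge\epsilon$, while it tends uniformly to zero at the fits. Hence the fits converge uniformly, and so does TE. Finally, once all $\|\hat\theta_{(-i)}(\lambda)-\hat\theta(\lambda)\|\le\delta$, the second bound in the display gives $|\mathrm{CV}-\mathrm{TE}|\le2\epsilon$. ∎

We use three published results. Here $N(\epsilon)$ is the number of brackets of $L_2$-size $\epsilon$ needed to cover a class of functions.

- **(F1)** For a class with envelope $F$, $\mathrm E\sup_h|\mathbb G_nh|\le C\int_0^{\|F\|_2}\{1+\log N(\epsilon)\}^{1/2}d\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.14.2).
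- **(F2)** Let $h_{n,u}$ be indexed by a ball. Suppose the envelopes satisfy $\mathrm EF_n^2=O(1)$ and $\mathrm EF_n^2I(F_n>\epsilon\sqrt n)\to0$ for all $\epsilon>0$. Suppose that $\sup_{\|u-u'\|<\epsilon_n}\mathrm E(h_{n,u}-h_{n,u'})^2$ and $\int_0^{\epsilon_n}\{\log N(\epsilon)\}^{1/2}d\epsilon$ tend to zero whenever $\epsilon_n\downarrow0$. If the covariances converge, then $\mathbb G_nh_{n,u}$ converges weakly in the uniform norm to a tight Gaussian process (van der Vaart, 1998, Theorem 19.28).
- **(F3)** A Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points have positive variance, almost surely attains its infimum at no more than one point (Kim and Pollard, 1990, Lemma 2.6).

Since $\sqrt n=a_n^{2-\gamma}$, the local empirical process can be written as
$$W_n(u)=a_n^2(P_n-\mathrm E)\{f(\cdot,x_0+u/a_n)-f(\cdot,x_0)\}=\mathbb G_nh_{n,u},$$
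where $h_{n,u}=a_n^\gamma\{f(\cdot,x_0+u/a_n)-f(\cdot,x_0)\}$. Under (C3a), choose $\delta_0$ with $\mathrm E\rho(Z,2\delta_0)^2<\infty$. Then $\omega(z,x,\delta)\le\delta\{\|\dot f(z)\|+\rho(z,2\delta_0)\}$ on the range considered in (C3b). The bound $\mathrm E\omega^2\le C\delta^{2\gamma}$ therefore holds in both cases.

**Lemma S2.** *Assume (C3), and let $\Phi$ be continuously differentiable near $x_0$.*

*(a) $\mathrm E\sup_{\|u\|\le\delta_0a_n}\|W_n(u)\|/(1+\|u\|^{3/2})\le C$.*

*(b) $W_n$ is asymptotically equicontinuous on bounded sets. Under (C3a), $W_n(u)=(\mathbb G_n\dot f)u+o_p(1)$ uniformly on such sets.*

*(c) If $\delta_n\to0$, then uniformly over $x,x'$ within $\delta_n$ of $x_0$,*
$$\Phi_n(x')-\Phi_n(x)-\Phi'(x_0)(x'-x)=o_p(\|x'-x\|+\|x-x_0\|^2+a_n^{-2}).$$

*(d) Under (C3b), with probability tending to one, $P_n\omega(\cdot,x,\delta)\le C(\delta+a_n^{-2}/\log n)$ for all $\|x-x_0\|\le\delta_0$ and $0\le\delta\le\delta_0/4$.*

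*Proof.* (a) We argue coordinatewise. For $\epsilon\le\ell\le\delta_0a_n$, the ball $\|u\|\le\ell$ has an $\epsilon$-net $\{u_l\}$ with at most $(3\ell/\epsilon)^{p+q}$ points. The brackets
$$h_{n,u_l}\pm a_n^\gamma\omega(\cdot,x_0+u_l/a_n,\epsilon/a_n)$$
cover the class and have size at most $C\epsilon^\gamma$. The envelope $F_n=a_n^\gamma\omega(\cdot,x_0,\ell/a_n)$ has norm at most $C\ell^\gamma$. By (F1), $\mathrm E\sup_{\|u\|\le\ell}\|W_n(u)\|\le C\ell^\gamma$. Summing over dyadic shells proves (a), since $\gamma<3/2$.

(b) Fix $\ell$. The same bounds verify the increment and entropy conditions of (F2). Under (C3a), $F_n$ is dominated by a fixed square integrable function. Under (C3b), $F_n\le2a_n^\gamma m$, so for fixed $\epsilon$,
$$\mathrm EF_n^2I(F_n>\epsilon\sqrt n)\le(\epsilon\sqrt n)^{2-\nu}\mathrm EF_n^\nu\le Ca_n^{2\{2-\gamma-\nu(1-\gamma)\}}\to0 .$$
The covariance functions are uniformly bounded and equicontinuous. Every subsequence therefore has a further subsequence along which they converge. Along it, (F2) gives a tight Gaussian limit with increment variances at most $C\|u-u'\|^{2\gamma}$, and hence with continuous paths. This proves asymptotic equicontinuity. Under (C3a), $W_n(u)-(\mathbb G_n\dot f)u$ has variance tending to zero for each $u$, and equicontinuity makes the convergence uniform.

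(c) The corresponding remainder for $\Phi$ is $o(\|x'-x\|)$. With $u=a_n(x-x_0)$ and $u'=a_n(x'-x_0)$, it remains to show that
$$\frac{\|W_n(u')-W_n(u)\|}{a_n\|u'-u\|+\|u\|^2+1}$$
is uniformly $o_p(1)$. For large $n$ we have $\|u'-u\|\le a_n$, so the denominator is at least $\frac12\{1+\max(\|u\|,\|u'\|)^2\}$. Where this maximum exceeds $\ell\ge1$, part (a) bounds the ratio by $\ell^{-1/2}$ times an $O_p(1)$ variable not depending on $\ell$. Elsewhere the ratio is $O_p(a_n^{-1/2})$ if $\|u'-u\|>a_n^{-1/2}$, and $o_p(1)$ by (b) if not. Let $\ell\to\infty$.

(d) Put $d_n=a_n^{-2}/\log n$. Take a $d_n$-net $\{x_l\}$ of the ball, and radii $r_j=2^jd_n\le\delta_0$, $j\ge0$. There are polynomially many pairs $(l,j)$. For each $(x,\delta)$, some pair has $r_j\le2(\delta+d_n)$ and $\omega(\cdot,x,\delta)\le2\omega(\cdot,x_l,r_j)$.

With probability tending to one, $2\max_im(Z_i)\le b_n=2n^{1/\nu}$. We may then replace $\omega(\cdot,x_l,r_j)$ by its truncation $Y$ at $b_n$. Since $e^y\le1+2y$ on $[0,1]$, we have $\mathrm Ee^{Y/b_n}\le\exp(2Cr_j/b_n)$. Markov's inequality gives
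$$\Pr(P_nY>3Cr_j)\le\exp(-Cnd_n/b_n).$$
By the choice of $\nu$, the ratio $nd_n/b_n$ grows at least as a positive power of $n$. A union bound completes the proof. ∎

**Lemma S3.** *Assume (C2) and (C3), with $\Phi(x_0)=0$. Let $x_n=(\theta_n,\lambda_n)\to x_0$ in probability, and put $u_n=a_n(x_n-x_0)$ and $t_n=a_n(\lambda_n-\lambda_0)$. Then*
$$\Phi_n(x_n)=-J\{\theta_n-\theta_0-D(\lambda_n-\lambda_0)-n^{-1/2}U_n\}+a_n^{-2}O_p(1+\|u_n\|^2).\tag{12}$$
*Suppose also that $\Phi_n(x_n)=o_p(a_n^{-2})$, and that $t_n\in T$ with probability tending to one. Then $\|u_n\|=O_p(1+\|t_n\|)$, and $\Gamma_n=a_n^2\{R_n(x_n)-P_nL(\cdot,x_0)\}$ satisfies*
$$\Gamma_n\ge\tfrac12a_ng^Tt_n+c\|t_n\|^2-O_p(1).\tag{13}$$
*If in addition $t_n=O_p(1)$, then*
$$\Gamma_n=a_ng^Tt_n+M_n(t_n)+c_n+o_p(1),\tag{14}$$
*where $c_n=O_p(1)$ does not depend on the choice of $x_n$.*

*Proof.* The difference $\Phi_n(x_n)-\Phi_n(x_0)-\Phi(x_n)$ is the $\varphi$-part of $a_n^{-2}W_n(u_n)$. A Taylor expansion of $\Phi$ and Lemma S2(a) give (12).

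Now let $\Phi_n(x_n)=o_p(a_n^{-2})$, and put $\bar U_n=a_nn^{-1/2}(U_n,0)=O_p(1)$. Since $u_n/a_n=o_p(1)$, (12) gives
$$u_n=\bar Dt_n+\bar U_n+o_p(1+\|u_n\|).$$
Hence $\|u_n\|=O_p(1+\|t_n\|)$. Further, $R_n(x_n)=P_nL(\cdot,x_n)+o_p(a_n^{-2})$. By (2) and a Taylor expansion of $\mathrm EL$,
$$\Gamma_n=a_ng^Tt_n+\tfrac12u_n^TQu_n+(\mu,1)^TW_n(u_n)+o_p(1+\|u_n\|^2).\tag{15}$$
By (2) and Lemma S2(a), this equals
$$a_ng^Tt_n+\tfrac12t_n^THt_n+O_p(1+\|t_n\|^{3/2})+o_p(\|t_n\|^2).$$
On unit vectors $d\in T$ close to $T_0$, the form $d^THd$ is bounded below by a positive constant. On the remaining unit vectors of $T$, the same is true of $g^Td$. Hence $\frac12g^Td+\frac12d^THd\ge2c\|d\|^2$ for all small $d\in T$. Apply this to $d=t_n/a_n$, and absorb the error terms in $c\|t_n\|^2+O_p(1)$. This proves (13).

Finally let $t_n=O_p(1)$, and use Lemma S2(b) in (15). Under (C3b), $\bar U_n=o_p(1)$, and (14) follows with $c_n=0$. Under (C3a), the empirical term is $u_n^T\mathbb G_n\dot L+o_p(1)$. Expanding the quadratic form gives (14) with $c_n=\frac12\bar U_n^TQ\bar U_n+\bar U_n^T\mathbb G_n\dot L$. ∎

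**Lemma S4.** *Assume (C2)–(C4), with $\Phi(x_0)=0$. Then $\tau$ almost surely exists and is unique. Let $\hat t=O_p(1)$ lie in $T$ with probability tending to one. Suppose that $g^T\hat t=o_p(1)$, and that $M_n(\hat t)\le M_n(t)+o_p(1)$ for each $t\in T_0$. Then $(U_n,\hat t)\overset d\to(U,\tau)$. Any two such sequences differ by $o_p(1)$.*

*Proof.* We first show that $(U_n,G_n)$ converges weakly to $(U,G)$, uniformly on compact subsets of $T_0$. Under (C3a) this is the central limit theorem, and $\tau$ exists and is unique by strong convexity on $T_0$.

Under (C3b), $\mathrm E\|h_{n,u}\|=O(a_n^{\gamma-1})\to0$ for fixed $u$. So (C4) gives $\operatorname{Var}\{G_n(s)-G_n(t)\}\to v(s-t)$. With $Y=\|\varphi(Z,x_0)\|$ and any $A>0$,
$$\mathrm E\,Y\|h_{n,u}\|\le A\,\mathrm E\|h_{n,u}\|+C\{\mathrm EY^2I(Y>A)\}^{1/2}.$$
Letting $n\to\infty$ and then $A\to\infty$ shows that the covariances between $U_n$ and $G_n$ vanish. The Lindeberg condition and the equicontinuity established in Lemma S2(b) now give joint convergence, with $G$ continuous and independent of $U$. The bound in Lemma S2(a) passes to the limit, so $\sup_{t\in T_0}|G(t)|/(1+\|t\|^{3/2})$ is almost surely finite. The minimum in (3) is therefore attained, and the minimiser is unique by (F3).

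By compactness, the conditions on $\hat t$ imply $\operatorname{dist}(\hat t,T_0)=o_p(1)$. By equicontinuity we may replace $\hat t$ with its projection on $T_0$. Treat a second such sequence $\hat t'$ in the same way. By tightness, every subsequence has a further subsequence along which $(U_n,M_n,\hat t,\hat t')$ converges weakly to some $(U,M,t_\infty,t_\infty')$, where $M(t)=\frac12t^THt+G(t)$.

Since $M$ is continuous, the assumed inequalities pass to the limit. Almost surely, $M(t_\infty)$ and $M(t_\infty')$ are at most $M(t)$ for all $t$ in a countable dense subset of $T_0$. Hence $t_\infty=t_\infty'=\tau$, which proves both claims. ∎
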